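# A Short Proof of Optimality for Trade Execution Under Endogenous Pressure to Liquidate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the liquidation problem of Brunovský, Černý and Komadel (2018). The unaffected price is a geometric Brownian motion, temporary impact is linear, and trading ends when the inventory runs out. As in that paper, the discount rate is assumed to exceed the sum of the price drift and the interest rate on inventory. We give a short, self-contained proof of its main theorem, which expresses the value function and the optimal strategy through the unique solution of a singular boundary value problem. One monotonicity formula yields both the shape of the solution and its existence, and one application of Itô's formula yields optimality and uniqueness.

Under the same assumption we also reprove the two theorems on which the computation of the solution rests. Explicit barriers show that the parabolic approximation converges exponentially fast, at a rate that does not depend on the length of the spatial interval.

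## 1. Introduction

We consider a trader who sells a divisible asset and whose execution price falls in proportion to the speed of selling. In the classical models of Bertsimas and Lo (1998) and Almgren and Chriss (2000) the sale must be completed by a given date. Brunovský, Černý and Komadel (2018), henceforth BCK, remove the deadline and stop trading when nothing is left to sell. Their Hamilton–Jacobi–Bellman (HJB) equation reduces to an ordinary differential equation (ODE) that is strongly singular at zero inventory.

The main result of BCK is their Theorem 7.2. It states that the unique solution of a boundary value problem (BVP) for this ODE determines the value function and the optimal strategy. The only proof we know spans two papers.

First, Brunovský, Černý and Winkler (2013), henceforth BCW, construct a solution using Nagumo's theorem and Bernstein's derivative bounds. They find its slope at zero by a Riccati analysis, establish monotonicity and concavity by case distinctions, and prove uniqueness from a third order equation for the difference of two solutions. BCK then classify the possible shapes of solutions, prove an admissibility criterion, and invoke a verification theorem of Fleming and Soner (2006).

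We prove the whole statement, including existence and uniqueness for the BVP, without using any result from either paper. The key observation is that for every nonconstant solution $u$ of the ODE, the product $u'u''$ becomes strictly increasing after multiplication by an integrating factor. This has two consequences.

1. The right-hand boundary condition forces $u'u''<0$ everywhere. The slope at zero, monotonicity and concavity follow in a few lines.
2. A trajectory on which $u'$ and $u''$ share a sign keeps that sign. Existence then follows by shooting with one parameter.

Itô's formula then shows that *every* solution of the BVP generates the value function. Uniqueness therefore needs no separate argument, and admissibility of the optimal strategy comes out of the same computation. Apart from Itô's formula, the proof uses only the basic theory of nonsingular initial value problems.

BCK also prove that the solution can be approximated by truncating the half-line and solving a degenerate parabolic equation (their Theorems 8.1 and 8.2). We recover both theorems and add error bounds. This part also uses the interior estimates for the heat equation, but no theory of quasilinear equations.

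Section 2 sets out the model and credits earlier work, and Section 3 recalls the reduction to an ODE. Sections 4 and 5 contain the complete proof of the main theorem. Section 6 treats the two approximation theorems, and Section 7 concludes.

## 2. The model and related literature

The model is that of BCK, who trace it to Černý (1999). Fix $\sigma,\eta>0$ and real numbers $\lambda,r,\rho$. Let $B$ be a Brownian motion in its natural filtration. The unaffected price $S$ and the inventory $Z$ follow

$$dS=\lambda S\,dt+\sigma S\,dB,\qquad dZ=(rZ-v)\,dt,\qquad S(0)=s>0,\quad Z(0)=z>0. \tag{2.1}$$

With $T$ the first time at which $Z=0$, the selling rate $v$ earns

$$J(s,z,v)=E\int_0^T e^{-\rho t}\,v(t)\big(S(t)-\eta v(t)\big)\,dt. \tag{2.2}$$

A predictable process $v$ is *admissible*, written $v\in\mathcal A$, if

$$E\int_0^t|v(\theta)|^m\,d\theta<\infty\quad\text{for all }t>0,\ m=1,2,\dots, \tag{2.3}$$

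$$E\int_0^T e^{-\rho t}\,\big|v(t)(S(t)-\eta v(t))\big|\,dt<\infty. \tag{2.4}$$

Purchases, $v<0$, are allowed. The value function is $\sup_{v\in\mathcal A}J(s,z,v)$. Throughout the paper we assume

$$\rho>\lambda+r. \tag{2.5}$$

Several of our tools are borrowed. The idea of differentiating the ODE and exploiting the sign of the zero order coefficient is due to BCW, and our Lemma 4.1 is an integrated form of their key lemma (Lemma 3.1 in the arXiv version). The barriers $0$ and $x$ also come from BCW. Reflection at the right endpoint, used in Section 6.2, comes from BCK.

Shooting between two disjoint open sets is a classical argument in the spirit of Ważewski (1947). Guasoni, Larsen and Leoni (2024) apply shooting to a different singular ODE in finance. Verification by completing the square is standard in linear-quadratic control, see Anderson and Moore (1989). Lemma 6.1 uses the familiar device of dividing by a positive supersolution, see Protter and Weinberger (1967). Uniqueness and comparison results for the present ODE under an additional boundary condition were obtained earlier by Quittner (2015).

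## 3. HJB equation and dimension reduction

Put

$$a:=\frac{2(\lambda-r+\sigma^2)}{\sigma^2},\qquad b:=\frac{2(\rho-2\lambda-\sigma^2)}{\sigma^2},\qquad \kappa:=a+b=\frac{2(\rho-\lambda-r)}{\sigma^2}.$$

Assumption (2.5) says that $\kappa>0$. Sections 4 and 6 use nothing else about $a$ and $b$. Consider the ODE

$$F[u]:=x^2u''-axu'-bu+\tfrac12(u'-1)^2=0,\qquad x>0. \tag{3.1}$$

Following BCK, associate with $u$ the function

$$V(s,z):=\frac{s^2}{\eta\sigma^2}\,u(x),\qquad x:=\eta\sigma^2\frac zs. \tag{3.2}$$

Differentiation gives

$$V_z=su',\qquad sV_s=2V-zV_z,\qquad \eta\sigma^2V_{ss}=2u-2xu'+x^2u''.$$

Substituting these expressions, we obtain

$$\tfrac12\sigma^2s^2V_{ss}+\lambda sV_s+rzV_z-\rho V+\frac{(s-V_z)^2}{4\eta}=\frac{s^2}{2\eta}\,F[u]. \tag{3.3}$$

The left-hand side is the HJB operator of the liquidation problem.

## 4. The boundary value problem

Let $0<L\le\infty$. A solution of $\mathrm{BVP}_L$ is a function $u\in C[0,L)\cap C^2(0,L)$ that satisfies (3.1) on $(0,L)$ together with

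$$u(0)=0,\qquad \lim_{x\uparrow L}u'(x)=0.$$

The main theorem needs only $L=\infty$. We include finite $L$ for use in Section 6. In that case $u$ and $u'$ are bounded near $L$, so $u$ extends smoothly to the endpoint.

**Lemma 4.1.** *Let $u$ be a nonconstant solution of (3.1) on an interval in $(0,\infty)$. If $u'u''\ge0$ at some point, then $u'u''>0$ at every later point.*

*Proof.* Solutions of (3.1) are smooth, and $y:=u'$ satisfies

$$x^2y''=c(x)y'+\kappa y,\qquad c(x):=(a-2)x+1-u'(x).$$

Regard this as a linear equation for $y$. Since $y\not\equiv0$, the functions $y$ and $y'$ have no common zero. Choose $\mu>0$ with $x^2\mu'=-c\mu$. Then

$$(\mu yy')'=\mu\left((y')^2+\frac{\kappa y^2}{x^2}\right)>0. \qquad\square$$

**Proposition 4.2.** *Every solution of $\mathrm{BVP}_L$ satisfies $u'(0+)=1$, and on $(0,L)$ it satisfies $u''<0$, $0<u'<1$ and $0<u<x$.*

*Proof.* The zero function does not solve (3.1), so $u$ is nonconstant. If $u'u''\ge0$ at some point, Lemma 4.1 makes $(u')^2$ strictly increasing from there on, contrary to $u'(L-)=0$. Hence $u'u''<0$ on $(0,L)$.

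Thus $u'$ has constant sign and $|u'|$ is strictly decreasing. In particular $p:=u'(0+)$ exists in $[-\infty,\infty]$, and

$$x|u'(x)|\le|u(x)|\to0\quad\text{as }x\downarrow0.$$

By (3.1), $x^2u''\to-\frac12(p-1)^2$. If $p\ne1$, then $u''\le-\delta/x^2$ near zero for some $\delta>0$. Integration gives $u'\ge\delta/x-C$, which contradicts $xu'\to0$. Therefore $p=1$, and the inequalities follow. $\square$

**Proposition 4.3.** *$\mathrm{BVP}_L$ has a solution for every $0<L\le\infty$.*

*Proof.* *Step 1)* Fix $\varepsilon\in(0,L)$. For $p\in[0,1]$ let $U_p$ be the maximal forward solution of (3.1) with $U_p(\varepsilon)=p\varepsilon$ and $U_p'(\varepsilon)=p$. Then

$$\varepsilon^2U_p''(\varepsilon)=\kappa p\varepsilon-\tfrac12(1-p)^2, \tag{4.1}$$

and no $U_p$ is constant.

Let $P^+$ be the set of $p$ for which $U_p'$ and $U_p''$ are both positive at some point of $[\varepsilon,L)$. Let $P^-$ be the set of $p$ for which they are both negative at some such point. These sets are open in $[0,1]$ by continuous dependence on initial data. They are disjoint because, by Lemma 4.1, $U_p'$ never vanishes after such a point. By (4.1), $1\in P^+$ and $0\in P^-$.

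It follows that $q:=\sup P^-$ lies in neither set. So $U:=U_q$ has $U'U''\le0$, that is, $(U')^2$ is nonincreasing. As $U'(\varepsilon)=q\in[0,1]$, we get

$$0\le U'\le1,\qquad U''\le0,\qquad 0\le U\le x. \tag{4.2}$$

These bounds exclude blow-up. Hence $U$ exists on $[\varepsilon,L)$, and also at $L$ if $L$ is finite. In the latter case $U'(L)=0$. Otherwise $U_p'>0$ on $[\varepsilon,L]$ for all $p$ near $q$, contrary to $q=\sup P^-$.

*Step 2)* Fix $x_0\in(0,L)$. By (4.2), the pair $(U(x_0),U'(x_0))$ converges along some sequence $\varepsilon\downarrow0$. Let $u$ be the maximal solution of (3.1) with the limiting data at $x_0$.

By continuous dependence, $u$ inherits (4.2) wherever it is defined in $(0,L)$. It therefore exists on all of $(0,L)$, and $u(0+)=0$. For finite $L$ it also exists at $L$ and inherits $u'(L)=0$.

*Step 3)* If $L=\infty$, then $u'$ decreases to a limit $\ell\ge0$, and $u/x\to\ell$. Dividing (3.1) by $x$ gives $xu''\to\kappa\ell$. Since $u''\le0$, we conclude that $\ell=0$. $\square$

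## 5. Optimality

The following is Theorem 7.2 of BCK, together with the existence and uniqueness that its statement presupposes. We also obtain uniqueness of the optimal control.

**Theorem 5.1.** *Assume (2.5). Then $\mathrm{BVP}_\infty$ has exactly one solution $u_\infty$. The function*

$$V(s,z)=\frac{s^2}{\eta\sigma^2}\,u_\infty\!\left(\eta\sigma^2\frac zs\right)\le sz$$

*is the value function. The feedback rule*

$$v^*(t)=\frac{S(t)-V_z(S(t),Z^*(t))}{2\eta}=\frac{S(t)}{2\eta}\left(1-u_\infty'\!\left(\eta\sigma^2\frac{Z^*(t)}{S(t)}\right)\right)\ge0,$$

*where $Z^*$ is the resulting inventory, defines an admissible control that is optimal in $\mathcal A$. Every optimal control agrees with $v^*$ before liquidation, $dt\otimes dP$-almost everywhere.*

*Proof.* Proposition 4.3 provides a solution of $\mathrm{BVP}_\infty$. Let $u$ be *any* solution, define $V$ by (3.2), and set $\varphi:=(s-V_z)/(2\eta)$. Proposition 4.2 gives

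$$0\le V\le sz,\qquad 0\le\varphi\le\frac{s}{2\eta},\qquad |sV_s|=|2V-zV_z|\le2sz. \tag{5.1}$$

*Step 1)* Let $v$ be predictable and satisfy (2.3). By (3.3), the drift of $e^{-\rho t}V(S,Z)$ before time $T$ is $e^{-\rho t}$ times

$$-\eta\varphi^2-vV_z=-v(S-\eta v)-\eta(v-\varphi)^2,$$

where $\varphi=\varphi(S,Z)$. By (5.1), the diffusion coefficient is at most $2\sigma e^{-\rho t}SZ$ in absolute value. By (2.1) and (2.3), $S$ and $Z$ have fourth moments that are bounded on bounded time intervals. The stochastic integral stopped at $T$ is therefore a martingale.

Apply Itô's formula up to the earlier of $t$ and the first time at which $Z\le1/n$. Let $n\to\infty$, using $0\le V\le sz$ at the boundary, and take expectations. The result is

$$\begin{aligned}V(s,z)={}&E\big[e^{-\rho t}V(S(t),Z(t))\,1_{\{t<T\}}\big]+E\int_0^{t\wedge T}e^{-\rho\theta}v(S-\eta v)\,d\theta\\&+\eta\,E\int_0^{t\wedge T}e^{-\rho\theta}\big(v-\varphi(S,Z)\big)^2d\theta.\end{aligned} \tag{5.2}$$

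If $v\in\mathcal A$, drop the first term, which is nonnegative, and let $t\to\infty$. Dominated convergence, justified by (2.4), and monotone convergence give

$$V(s,z)\ge J(s,z,v)+\eta\,E\int_0^Te^{-\rho t}\big(v-\varphi(S,Z)\big)^2dt. \tag{5.3}$$

*Step 2)* The function $\varphi$ is smooth on $(0,\infty)^2$. For each price path, the equation

$$dZ^*/dt=rZ^*-\varphi(S,Z^*),\qquad Z^*(0)=z,$$

thus has a unique maximal positive solution, and this solution is adapted. Since $e^{-rt}Z^*$ is nonincreasing, we have $Z^*\le ze^{rt}$, and the solution either exists forever or reaches zero at a finite time $T$.

Put $v^*=\varphi(S,Z^*)$ before $T$, and $v^*=Z^*=0$ from $T$ on. Then $v^*$ is adapted and, because $u'(0+)=1$, continuous. Hence it is predictable. The bounds $0\le v^*\le S/(2\eta)$ imply (2.3) and $v^*(S-\eta v^*)\ge0$.

For $v=v^*$ the last term of (5.2) vanishes. The first term is at most

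$$e^{-\rho t}ze^{rt}E[S(t)]=sz\,e^{(\lambda+r-\rho)t}\to0.$$

Monotone convergence gives $J(s,z,v^*)=V(s,z)<\infty$. As the integrand is nonnegative, this also proves (2.4). Thus $v^*\in\mathcal A$, and by (5.3) it is optimal and $V$ is the value function.

*Step 3)* Every solution of $\mathrm{BVP}_\infty$ has been shown to generate the value function through (3.2), so there is only one solution. If $v$ is optimal, (5.3) forces $v=\varphi(S,Z)$ almost everywhere before $T$. Uniqueness for the equation in Step 2 then gives $Z=Z^*$, and so $v=v^*$. $\square$

The proof of the main theorem is now complete. For its economic content we add a short derivation of the square-root law, whose underlying asymptotics were first established by BCW.

**Corollary 5.2.** *Assume (2.5). As $z/s\to0$, the optimal selling rate and the price impact per share satisfy*

$$\varphi(s,z)\sim\sqrt{\frac{(\rho-\lambda-r)sz}{\eta}},\qquad 1-\frac{V(s,z)}{sz}\sim\frac43\sqrt{\frac{\eta(\rho-\lambda-r)z}{s}}.$$

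*Proof.* Put $g:=1-u_\infty'$. It suffices to show $g^2\sim2\kappa x$ as $x\downarrow0$, since the second formula then follows by integration. Equation (3.1) reads

$$2x^2g'=g^2-k,\qquad k:=2(axu_\infty'+bu_\infty)\sim2\kappa x.$$

Since $g'>0$, we have $g^2>k$, which is the lower bound.

For the upper bound fix $\gamma>1$, and suppose that $g(x_0)^2\ge2\kappa\gamma^3x_0$ for arbitrarily small $x_0$. As $g$ increases, for small such $x_0$ we have $k/g^2\le1/\gamma$ on $[x_0,\gamma x_0]$. Hence $(-1/g)'\ge(1-1/\gamma)/(2x^2)$ on that interval. Integration yields $g(x_0)\le2x_0(1-1/\gamma)^{-2}$, a contradiction for small $x_0$. $\square$

## 6. Computation of the solution

BCK approximate $u_\infty$ in two stages. They first replace the half-line by $[0,L]$, and then obtain the solution of $\mathrm{BVP}_L$ as the long-time limit of a parabolic problem. We treat the stages in the same order.

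### 6.1. Truncation to a finite interval

**Lemma 6.1.** *Let $u$ solve $\mathrm{BVP}_L$ and let $\tilde u$ solve $\mathrm{BVP}_{\tilde L}$. For every finite $l\in(0,\min(L,\tilde L)]$,*

$$u(x)-\tilde u(x)\le x\,\big(u'(l)-\tilde u'(l)\big)^+\quad\text{on }[0,l].$$

*Proof.* By Proposition 4.2, $(u-\tilde u)/x$ tends to zero at the origin. If the claim fails, this ratio attains a maximum $m>(u'(l)-\tilde u'(l))^+$ at some $x_0\in(0,l]$.

Then $d:=u-\tilde u-mx$ is nonpositive and vanishes at $x_0$. Since $d'(l)<0$, we have $x_0<l$. Hence $d'(x_0)=0$ and $d''(x_0)\le0$. At $x_0$ we obtain

$$0=F[u]-F[\tilde u]=x_0^2d''-\kappa mx_0+\tfrac m2(u'+\tilde u'-2)<0,$$

a contradiction. $\square$

The next result contains Theorem 8.1 of BCK.

**Theorem 6.2.** *Let $a+b>0$. For each $0<L\le\infty$, $\mathrm{BVP}_L$ has a unique solution $u_L$. It is strictly increasing and strictly concave, and $0\le u_L\le x$. For $0<L<K\le\infty$,*

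$$0\le u_K(x)-u_L(x)\le x\,u_K'(L)\quad\text{on }[0,L]. \tag{6.1}$$

*In particular, $u_L\uparrow u_\infty$ pointwise as $L\to\infty$.*

*Proof.* Existence and shape are Propositions 4.3 and 4.2. For uniqueness use Lemma 6.1 with $l=L$, or with $l\to\infty$ if $L=\infty$. Applying the lemma with $l=L$ to the pair $u_L,u_K$, in both orders, gives (6.1). Finally, $u_\infty'(L)\to0$ as $L\to\infty$. $\square$

### 6.2. The parabolic problem

Fix a finite $L$ and let

$$\mathcal C:=C^{1,2}\big((0,\infty)\times(0,L]\big)\cap C\big([0,\infty)\times[0,L]\big).$$

We look for $w\in\mathcal C$ such that, for $t>0$,

$$w_t=F[w],\qquad w(t,0)=0,\qquad w_x(t,L)=0. \tag{6.2}$$

The following is Theorem 8.2 of BCK, with the error bound (6.3) added.

**Theorem 6.3.** *Let $a+b>0$ and $0<L<\infty$. Problem (6.2) has a unique solution $\underline w\in\mathcal C$ with $\underline w(0,x)=0$, and a unique solution $\overline w\in\mathcal C$ with $\overline w(0,x)=x$. They satisfy*

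$$0\le\underline w\le u_L\le\overline w\le x,\qquad \overline w_t\le0\le\underline w_t,$$

*and both converge to $u_L$ as $t\to\infty$. More precisely,*

$$u_L(x)-xe^{-\kappa t}\le\underline w(t,x)\le\overline w(t,x)\le u_L(x)+xe^{-\kappa t}. \tag{6.3}$$

We need a comparison lemma and an existence lemma. For $\varepsilon\ge0$ and a function $h$, consider

$$w_t=(x+\varepsilon)^2w_{xx}-axw_x-bw+h(w_x),\qquad w(t,0)=0,\qquad w_x(t,L)=0. \tag{6.4}$$

Problem (6.2) is the case $\varepsilon=0$, $h(p)=\frac12(p-1)^2$. Call $w\in\mathcal C$ a *subsolution* if all three relations in (6.4) hold with $\le$ for $t>0$, and a *supersolution* if they hold with $\ge$.

**Lemma 6.4.** *If $w$ is a subsolution, $W$ is a supersolution and $w(0,\cdot)\le W(0,\cdot)$, then $w\le W$.*

*Proof.* Put $K:=|b|+1$. Suppose that $d:=e^{-Kt}(w-W)$ has a positive maximum over some $[0,t_1]\times[0,L]$. At the maximum point, $t>0$ and $x>0$.

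Moreover $d_x=0$ there. This holds even if $x=L$, where maximality gives $d_x\ge0$ and the boundary conditions give $d_x\le0$. Consequently $d_{xx}\le0\le d_t$. The terms containing $w_x=W_x$ cancel, leaving

$$0\le d_t\le(x+\varepsilon)^2d_{xx}-(b+K)d<0,$$

a contradiction. $\square$

For existence we use the interior estimates for the heat equation; see Ladyzhenskaya, Solonnikov and Ural'tseva (1968, Chapter IV) or Lieberman (1996, Chapter IV). Let $Q'\Subset Q$ be bounded open rectangles. Let $f$ be bounded and continuous on $Q$, with $f_t-f_{\xi\xi}=G$ in the sense of distributions. Write $|\cdot|_{1/2}$ for the Hölder norm of exponent $1/2$ in the parabolic metric. Then

$$|f|_{1/2,Q'}+|f_\xi|_{1/2,Q'}\le C\big(\|f\|_{\infty,Q}+\|G\|_{\infty,Q}\big), \tag{6.5}$$

$$|f_t|_{1/2,Q'}+|f_{\xi\xi}|_{1/2,Q'}\le C\big(\|f\|_{\infty,Q}+|G|_{1/2,Q}\big), \tag{6.6}$$

whenever the respective right-hand side is finite. The constant $C$ depends only on $Q'$ and $Q$.

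**Lemma 6.5.** *For $\psi(x)=0$ and for $\psi(x)=x$, problem (6.2) has a solution $w\in\mathcal C$ with $w(0,\cdot)=\psi$.*

*Proof.* Fix a smooth compactly supported $h$ that equals $\frac12(p-1)^2$ on $[0,1]$. For $\varepsilon\in(0,1]$ choose $\psi_\varepsilon\in C^1[0,L]$ with

$$\psi_\varepsilon(0)=0,\qquad \psi_\varepsilon'(L)=0,\qquad 0\le\psi_\varepsilon'\le1,$$

such that $\psi_\varepsilon\to\psi$ uniformly as $\varepsilon\downarrow0$.

*Step 1)* We solve (6.4) with initial value $\psi_\varepsilon$. Put

$$\xi:=\log\frac{L+\varepsilon}{x+\varepsilon}\in[0,\ell],\qquad \ell:=\log\frac{L+\varepsilon}{\varepsilon},\qquad f(t,\xi):=w(t,x).$$

Then $w_x=-e^\xi f_\xi/(L+\varepsilon)$, and (6.4) becomes

$$f_t-f_{\xi\xi}=G:=-(x+\varepsilon+ax)w_x-bw+h(w_x),\qquad f_\xi(t,0)=f(t,\ell)=0. \tag{6.7}$$

Here $G$ is a smooth function of $(\xi,f,f_\xi)$ that is globally Lipschitz in $(f,f_\xi)$.

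Extend functions on $[0,\ell]$ to the real line, evenly about $0$ and oddly about $\ell$. Let $P_t$ be convolution with the heat kernel. The initial value $f_0$ extends to a $C^1$ function, and $\|P_tg\|_{C^1}\le(1+t^{-1/2})\|g\|_\infty$ for bounded $g$. Therefore

$$f\mapsto P_tf_0+\int_0^tP_{t-\theta}\,G[f(\theta)]\,d\theta$$

is a contraction on $C([0,t_1];C^1[0,\ell])$, with $t_1>0$ depending only on the Lipschitz constant. Repeating the construction gives a solution of (6.7) for all $t\ge0$. The boundary conditions hold by symmetry.

By (6.5), the even extension of $G$ is locally Hölder on $(0,\infty)\times(-\ell,\ell)$. By (6.6), $f$ is $C^{1,2}$ there. We have thus found a solution $w^\varepsilon\in\mathcal C$ of (6.4) whose derivative $y:=w^\varepsilon_x$ is continuous on $[0,\infty)\times[0,L]$. For $0<\xi<\ell$ we may apply (6.6) once more, to $f_\xi$, so $y$ is $C^{1,2}$ in the interior.

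*Step 2)* The function $0$ is a subsolution of (6.4), and $x$ is a supersolution. Hence $0\le w^\varepsilon\le x$, which implies $0\le y(t,0)\le1$. Also $y(t,L)=0$ and $0\le y(0,\cdot)\le1$. In the interior,

$$y_t=(x+\varepsilon)^2y_{xx}+\big(2(x+\varepsilon)-ax+h'(y)\big)y_x-\kappa y.$$

Since $\kappa>0$, this excludes a positive maximum or a negative minimum off the parabolic boundary. Therefore

$$0\le w^\varepsilon\le x,\qquad 0\le w^\varepsilon_x\le1. \tag{6.8}$$

In particular, $h(w^\varepsilon_x)=\frac12(w^\varepsilon_x-1)^2$.

*Step 3)* By (6.8), $f$ and $G$ are bounded independently of $\varepsilon$. Note that $\ell\to\infty$ as $\varepsilon\downarrow0$. Estimate (6.5), followed by (6.6), gives Hölder bounds for $f,f_\xi,f_t,f_{\xi\xi}$ on compact subsets of $(0,\infty)\times[0,\infty)$, uniformly for small $\varepsilon$.

By the Arzelà–Ascoli theorem, these four functions converge locally uniformly along a sequence $\varepsilon\downarrow0$. The limit defines $w\in C^{1,2}((0,\infty)\times(0,L])$ that satisfies $w_t=F[w]$, $w_x(t,L)=0$ and (6.8). The bound $0\le w\le x$ gives continuity at $x=0$, with value zero.

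*Step 4)* It remains to check the initial condition. Integrate (6.4) over $(0,t)\times I$, where $I\subset(0,L]$ is a compact interval, and integrate the second order term by parts in $x$. By (6.8),

$$\Big|\int_I\big(w^\varepsilon(t,x)-\psi_\varepsilon(x)\big)\,dx\Big|\le Ct,$$

with $C$ independent of $\varepsilon$ and $I$. The same bound holds in the limit for $w(t,\cdot)-\psi$, which is $1$-Lipschitz. Taking $I$ of length $\delta<L$ gives

$$\|w(t,\cdot)-\psi\|_\infty\le\delta+Ct/\delta.$$

Hence $w(t,\cdot)\to\psi$ uniformly as $t\downarrow0$. $\square$

*Proof of Theorem 6.3.* Existence is Lemma 6.5, and uniqueness follows from Lemma 6.4. The latter also gives $0\le\underline w\le u_L\le\overline w\le x$, because $0$ is a subsolution, $u_L$ is a solution and $x$ is a supersolution.

For $\tau>0$ we now know that $\underline w(\tau,\cdot)\ge\underline w(0,\cdot)$. Comparison gives $\underline w(t+\tau,\cdot)\ge\underline w(t,\cdot)$, so $\underline w_t\ge0$. In the same way $\overline w_t\le0$.

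To prove (6.3), write $u:=u_L$ and $\theta:=e^{-\kappa t}$, and define

$$W^-:=u-\theta x,\qquad W^+:=u+\theta(x-u).$$

Using $F[u]=0$, $u'\le1$ and $u\ge0$, we compute

$$F[W^-]=\kappa\theta x+\theta(1-u')+\tfrac12\theta^2\ \ge\ \kappa\theta x=W^-_t,$$

$$F[W^+]=-\kappa\theta x-\tfrac12\theta(1-\theta)(1-u')^2\ \le\ -\kappa\theta(x-u)=W^+_t.$$

Both functions vanish at $x=0$, and $W^\pm_x(t,L)=\pm\theta$. So $W^-$ is a subsolution and $W^+$ is a supersolution. Since $W^-(0,x)\le0$ and $W^+(0,x)=x$, Lemma 6.4 gives $W^-\le\underline w$ and $\overline w\le W^+$. This proves (6.3). $\square$

The price impact per share is $1-u_\infty(x)/x$. Combining (6.1) and (6.3) bounds the error made in computing it from either $w=\underline w$ or $w=\overline w$:

$$\sup_{0<x\le L}\left|\frac{w(t,x)}x-\frac{u_\infty(x)}x\right|\le e^{-\kappa t}+u_\infty'(L). \tag{6.9}$$

## 7. Conclusions

Under the assumption $\rho>\lambda+r$, the optimality theorem of BCK follows from a monotonicity formula for $u'u''$, a shooting argument, and Itô's formula. The singularity at zero needs little attention, because the boundary condition at the other end already makes $u'$ monotone.

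For the parabolic approximation, two explicit barriers replace the compactness argument that BCK use for the long-time limit. They also give the bound (6.9), which holds uniformly up to the singular point. This bound concerns the exact solutions of (6.2), and we have not analysed the error of the finite difference scheme in BCK. The higher order expansions at zero and the inequality $u_\infty'''>0$, known from Quittner (2015) and BCW, play no part in the three theorems and have not been rederived.

## References

Almgren, R., Chriss, N. (2000). Optimal execution of portfolio transactions. *Journal of Risk* 3(2), 5–39.

Anderson, B. D. O., Moore, J. B. (1989). *Optimal Control: Linear Quadratic Methods*. Prentice-Hall.

Bertsimas, D., Lo, A. W. (1998). Optimal control of execution costs. *Journal of Financial Markets* 1, 1–50.

Brunovský, P., Černý, A., Komadel, J. (2018). Optimal trade execution under endogenous pressure to liquidate: Theory and numerical solutions. *European Journal of Operational Research* 264(3), 1159–1171. arXiv:1707.07284.

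Brunovský, P., Černý, A., Winkler, M. (2013). A singular differential equation stemming from an optimal control problem in financial economics. *Applied Mathematics and Optimization* 68(2), 255–274. Erratum: 75(1) (2017), 149. arXiv:1209.5027.

Černý, A. (1999). Currency crises: Introduction of spot speculators. *International Journal of Finance and Economics* 4, 75–89.

Fleming, W. H., Soner, H. M. (2006). *Controlled Markov Processes and Viscosity Solutions*, 2nd ed. Springer.

Guasoni, P., Larsen, K., Leoni, G. (2024). Existence of an equilibrium with limited stock market participation and power utilities. arXiv:2402.07185.

Ladyzhenskaya, O. A., Solonnikov, V. A., Ural'tseva, N. N. (1968). *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society.

Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations*. World Scientific.

Protter, M. H., Weinberger, H. F. (1967). *Maximum Principles in Differential Equations*. Prentice-Hall.

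Quittner, P. (2015). Higher order asymptotics of solutions of a singular ODE. *Asymptotic Analysis*, doi:10.3233/ASY-151314.

Ważewski, T. (1947). Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Annales de la Société Polonaise de Mathématique* 20, 279–313.
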